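# The Price of Many Constraints: Tight Dimension Dependence in Equality Constrained Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task bilevel learning (MTBL) with a convex lower level can be written as equality constrained multi-objective optimization (ECMO), with one constraint for each of the $q$ lower-level variables. Zhang et al. (2026) drive the squared KKT residual of ECMO to zero at the rate $\mathcal O(S/\sqrt T)$, where $S$ is the number of objectives. They assume that each constraint is separately smooth, and they do not track $q$. We determine the optimal complexity under these assumptions when the constraint Jacobian is accessed through products with vectors.

The best possible rate is $\Theta(\sqrt q/T)$, so a residual of norm $\varepsilon$ costs $\Theta(\sqrt q\,\varepsilon^{-2})$ oracle calls. If the output must also be nearly feasible, we prove that deterministic algorithms need $\Omega(\sqrt q\,\varepsilon^{-2}+q^{2/3}\varepsilon^{-5/3})$ calls. For fixed $S$, we match this bound up to logarithms. Both optimal algorithms learn the Jacobian by Broyden updates.

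## 1. Introduction

**1) Background and Motivation:** An MTBL problem minimizes $S$ objectives $f_s(x,y)$ subject to $y\in\arg\min g(x,\cdot)$, where $y\in\mathbb R^q$. When $g(x,\cdot)$ is convex, Zhang et al. (2026) put $z=(x,y)$ and $h=\nabla_yg$, and solve

$$\min_{z\in\mathbb R^k}\ F(z)=[f_1(z),\dots,f_S(z)]^\top\quad\text{s.t.}\quad h_i(z)=0,\ \ i\in[q].\tag{ECMO}$$

They introduce a residual $\mathcal K$ based on the weighted-Chebyshev (WC) scalarization. Their WC-Penalty algorithm achieves $\|\mathcal K\|^2=\mathcal O(S/\sqrt T)$ on average over $T$ iterations.

In their applications, $q$ is the number of trainable parameters of a neural network, while $S=5$. Two features of the setting therefore matter. First, smoothness is assumed for each $h_i$ separately, so the Lipschitz constants of the map $h$ can grow with $q$. Their analysis absorbs this growth into the smoothness constant of the penalty function. Second, the Jacobian of $h$ is too large to form, so one can only multiply vectors by it. We ask how far their rate can be improved when both features are taken into account.

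**2) Overview of Our Results:** Table 1 gives the answer.

| Goal | Each call returns the Jacobian | Each call returns Jacobian–vector products |
|---|---|---|
| $\lVert\mathcal K\rVert\le\varepsilon$ | $\Theta(\sqrt q\,\varepsilon^{-2})$ | $\Theta(\sqrt q\,\varepsilon^{-2})$ |
| Also $\lVert h\rVert\le\varepsilon/\sqrt q$ | $\tilde\Theta(\sqrt q\,\varepsilon^{-2})$ | $\tilde\Theta(\sqrt q\,\varepsilon^{-2}+q^{2/3}\varepsilon^{-5/3})$ |

*Table 1. Deterministic oracle complexity for fixed $S$ and a fixed preference. The $\sqrt q\,\varepsilon^{-2}$ lower bounds also cover randomized algorithms.*

- Our main result is the lower bound $\Omega(q^{2/3}\varepsilon^{-5/3})$ (Theorem 2). The hard instance places an ill-conditioned linear system between consecutive links of a nonconvex chain. A clock variable lets the same $q$ constraints encode new systems as the algorithm advances.
- For the metric of Zhang et al., we give a single-loop algorithm using $\mathcal O(\sqrt q\,\varepsilon^{-2})$ calls, with no logarithm and no factor of $S$ (Theorem 3). This is optimal even among algorithms that see whole Jacobians (Theorem 1).
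- For nearly feasible outputs, we match Theorem 2 up to logarithms (Theorem 4).

Section 2 reviews related work. Section 3 states the lower bounds, Section 4 gives the algorithms, and Section 5 returns to MTBL. Section 6 concludes, and the appendices contain the proofs.

## 2. Related Work

**1) Equality Constrained Optimization:** With full Jacobians and suitable regularity, exact penalty and sequential quadratic programming (SQP) methods need $\mathcal O(\varepsilon^{-2})$ iterations (Cartis et al., 2011; Curtis et al., 2024). O'Neill and Tang (2026) allow inexact linear solves. Using only products, the proximal penalty method of Lin et al. (2022) needs $\tilde{\mathcal O}(\varepsilon^{-3})$ calls. Under componentwise smoothness, the constants in these bounds depend on $q$.

A useful benchmark is SQP with conjugate gradients. It takes $\mathcal O(\sqrt q\,\varepsilon^{-2})$ steps, and the trace argument of Spielman and Woo (2009) bounds each solve by $\tilde{\mathcal O}(q^{1/3})$ products. The total, $\tilde{\mathcal O}(q^{5/6}\varepsilon^{-2})$, is polynomially worse than both of our bounds.

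**2) Lower Bounds:** We use the zero-chain and resisting-oracle method in the form given by Carmon et al. (2020). Theorem 1 is a short reduction to their randomized bound. Slowing a chain with a path-structured linear system is an idea of Sun and Hong (2019), also used for affine constraints by Liu et al. (2025). Recent lower bounds treat Gauss–Newton methods (Yudin and Gasnikov, 2026) and the condition number in bilevel problems (Gu et al., 2026). These bounds are stated in terms of operator norms. We know of no earlier tight bound in $q$ for componentwise smooth equality constraints.

**3) Quasi-Newton Methods:** Our rank-one updates are those of Broyden (1965) and Schlenkrich et al. (2010), and their Frobenius-norm analysis goes back to Broyden et al. (1973). Jiang et al. (2023, 2025) obtain global rates for unconstrained problems by learning the Hessian online. We apply that viewpoint to the constraint Jacobian.

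## 3. ECMO: Establishing Lower Bounds in the Number of Constraints

### 3.1 Problem Class and Convergence Metrics

Write $J(z)\in\mathbb R^{q\times k}$ for the Jacobian of $h$. The dimension $k$ is unrestricted.

**Assumption 1 (Componentwise Smoothness).** Every $f_s$ and every $h_i$ is $M$-Lipschitz and has an $L$-Lipschitz gradient.

**Assumption 2 (Regularity).** $\|J(z)^\top v\|\ge\sigma\|v\|$ for all $z$ and $v$.

Assumption 1 is that of Zhang et al., and Assumption 2 is the form of constraint qualification used in their proof. We also assume $f_s>0$ and that a feasible $z_0$ with $\max_sf_s(z_0)\le\Delta$ is given. Without loss of generality, $M,L\ge1\ge\sigma$. Constants in $\mathcal O(\cdot)$ depend only on $M,L,\sigma,\Delta$. Assumption 1 implies

$$\|J(z)\|_F\le M\sqrt q,\qquad\|J(z)-J(z')\|_F\le L\sqrt q\,\|z-z'\|.\tag{1}$$

An **oracle call** at $(z,d,v)$ returns $F(z)$, $\nabla F(z)$, $h(z)$, $J(z)d$ and $J(z)^\top v$. One WC-Penalty iteration uses two calls.

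For a preference $\lambda$ in the open simplex, the residual of Zhang et al. is

$$\mathcal K=\Big(\sum_s\omega_s-1,\ \ \sum_s\omega_s\lambda_s\nabla f_s(z)+J(z)^\top\nu,\ \ h(z),\ \ \big[\min\{\omega_s,\rho-\lambda_sf_s(z)\}\big]_{s\in[S]}\Big).$$

**Definition 1.** A point $z$ is *$\varepsilon$-stationary* for $\lambda$ if $\|\mathcal K\|\le\varepsilon$ for some $\rho,\omega,\nu$. It is *nearly feasible* if $\|h(z)\|\le\varepsilon/\sqrt q$.

The tolerance of Zhang et al. is our $\varepsilon^2$. To see why $\varepsilon/\sqrt q$ is a natural scale, follow the flow $\dot z=-J^+h$. It reaches the feasible set within distance $\|h(z)\|/\sigma$, and by (1) it changes $J$ by at most $L\sqrt q\,\|h(z)\|/\sigma$. For fixed $S$, near feasibility thus ensures that an exactly feasible point nearby is $\mathcal O(\varepsilon)$-stationary.

### 3.2 Lower Bounds

In both theorems, $S=1$, $\sigma=1/2$, and $M,L,\Delta,\varepsilon_0$ are suitable absolute constants.

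**Theorem 1 (Stationary Points).** *Let $q\ge1$ and $\varepsilon\le\varepsilon_0$. A randomized algorithm that finds an $\varepsilon$-stationary point with probability $2/3$ on every instance needs $\Omega(\sqrt q\,\varepsilon^{-2})$ calls. This holds even if each call returns all of $J(z)$.*

In particular, no convergence guarantee under Assumptions 1 and 2 can be independent of $q$.

**Theorem 2 (Nearly Feasible Stationary Points).** *Let $q\ge1$ and $\varepsilon\le\varepsilon_0$. A deterministic algorithm that finds a nearly feasible $\varepsilon$-stationary point on every instance needs*

$$\Omega\big(\sqrt q\,\varepsilon^{-2}+q^{2/3}\varepsilon^{-5/3}\big)\ \text{ calls.}$$

**Remark 1.** Both bounds extend to any $S$ and $\lambda$, with $\varepsilon$ replaced by $\varepsilon/\lambda_{\min}$. Given the hard objective $f$, take $f_s=(\lambda_{\min}/\lambda_s)f$. The proofs use stationarity only through (3) below, which then holds with the enlarged tolerance.

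**Remark 2.** The exponents arise as follows. Spreading one function over $q$ constraints allows curvature $\sqrt q$, and hence a chain of $\sqrt q\,\varepsilon^{-2}$ links. Delaying one link by $n$ calls uses about $n^3$ of the budget $\|J\|_F^2=\mathcal O(q)$. By (1), this budget can be reassigned after each unit of distance, which corresponds to $\sqrt q/\varepsilon$ links. Each link can therefore be delayed by $n\approx(\sqrt q\,\varepsilon)^{1/3}$ calls.

## 4. Algorithm Design: Matching the Lower Bounds

### 4.1 The WC-Broyden Algorithm

We maintain an estimate $\hat J$ of the Jacobian, initially zero, and fix a threshold $\theta>0$. At the current point, the procedure $\mathrm{Test}(d,v)$ makes one call. It *passes* if

$$\|(J-\hat J)d\|\le\theta\|d\|\quad\text{and}\quad\|(J-\hat J)^\top v\|\le\theta\|v\|.$$

If the first inequality fails, it adds $(J-\hat J)dd^\top/\|d\|^2$ to $\hat J$. If only the second fails, it adds $vv^\top(J-\hat J)/\|v\|^2$. After an update, it projects $\hat J$ onto the Frobenius ball of radius $M\sqrt q$.

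Let $\phi=\max_s\lambda_sf_s$. Our algorithm decreases the smoothed exact penalty

$$P(z)=\phi(z)+u\sqrt{\varepsilon^2/4+\|h(z)\|^2}.$$

Its parameters are $u=4M/\sigma$, $a=2u/\varepsilon$, $\ell=L(1+u\sqrt q)$ and $\theta^2=\ell/(2a)$.

> **Algorithm 1 (WC-Broyden).** Start at $z=z_0$.
>
> 1. Query $F,\nabla F,h$ at $z$. Set $\mu=u\,h(z)/\sqrt{\varepsilon^2/4+\|h(z)\|^2}$ and query $J^\top\mu$.
> 2. Let $d$ minimize
> $$\mathsf m(d)=\max_s\lambda_s\big(f_s(z)+\nabla f_s(z)^\top d\big)+\langle J^\top\mu,d\rangle+a\|\hat Jd\|^2+\ell\|d\|^2,$$
> and put $D=\mathsf m(0)-\mathsf m(d)$.
> 3. Run $\mathrm{Test}(d,\hat Jd)$. If it fails, go to Step 2.
> 4. If $D\le\varepsilon^2/(64\ell)$, return $z$. Otherwise set $z\leftarrow z+d$ and go to Step 1.

Step 2 is a convex quadratic program and makes no oracle call.

### 4.2 Theoretical Convergence Analysis

The estimate $\hat J$ need never be close to $J$. It suffices that few tests fail.

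**Lemma 1.** *If the tests are run along a sequence of points of total length $\mathcal L$, at most $q(M^2+4ML\mathcal L)/\theta^2$ of them fail.*

**Theorem 3 (Complexity of Algorithm 1).** *Under Assumptions 1 and 2, for every $S$, $\lambda$ and $\varepsilon\le1$, Algorithm 1 returns an $\varepsilon$-stationary point within*

$$3+\frac{192\,\ell\Delta+128\sqrt q\,M\Delta}{\varepsilon^2}+\frac{4\sqrt q\,M^2}{L\varepsilon}=\mathcal O(\sqrt q\,\varepsilon^{-2})\tag{2}$$

*calls.*

**Remark 3.** Algorithm 1 does not need a feasible start. In general, (2) holds with $\Delta+u\|h(z_0)\|$ in place of $\Delta$.

For smaller constraint violations, we use the same test inside a linear solver.

**Theorem 4 (Arbitrarily Small Violation).** *Under Assumptions 1 and 2, let $\varepsilon,\zeta\in(0,1]$. For every $\lambda$, a deterministic algorithm finds an $\varepsilon$-stationary point with $\|h(z)\|\le\zeta$ within*

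$$\mathcal O\Big(S\big(\sqrt q\,\varepsilon^{-2}+q^{2/3}\varepsilon^{-5/3}\big)\log^3\frac{2q}{\varepsilon\zeta}\Big)$$

*calls. With full Jacobians, $\mathcal O\big(\sqrt q\,\varepsilon^{-2}\log\frac{2q}{\varepsilon\zeta}\big)$ calls suffice.*

## 5. Consequences for MTBL Problems

When $h=\nabla_yg$, both $Jd$ and $J^\top v$ are Hessian–vector products of $g$. Theorems 3 and 4 therefore apply directly to MTBL.

The lower bounds transfer as well. The instance of Theorem 1 comes from

$$g(x,y)=\tfrac12\|y\|^2-H(x)\,\mathbf 1^\top y/\sqrt q,$$

whose lower-level Hessian is the identity. Strong convexity thus does not remove the factor $\sqrt q$.

For Theorem 2, take any ECMO instance, let $x$ be its variable, and put $g(x,y)=y^\top h(x)$. This lower level is convex and has a minimizer exactly when $h(x)=0$. Its reformulation is the original instance with $q$ dummy variables.

**Corollary 1.** *Table 1 also holds for MTBL with a convex lower level of dimension $q$, under Assumptions 1 and 2 for $h=\nabla_yg$.*

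## 6. Concluding Remarks

The rate of Zhang et al. improves to $\sqrt q/T$ and no further. For their metric, Jacobian–vector products are as useful as whole Jacobians. For nearly feasible outputs, deterministic algorithms restricted to products lose a factor $(1+\sqrt q\,\varepsilon)^{1/3}$, up to logarithms.

Our bounds count exact oracle calls, not arithmetic or memory, and the hard instances have many upper-level variables. We have not shown that the $q^{2/3}$ term persists for randomized algorithms or for strongly convex lower levels.

## Appendix A. Proofs of Section 3

Throughout this appendix, hidden constants are absolute, and

$$\gamma=10^{-5},\qquad E=\lfloor\gamma/(8\varepsilon)\rfloor,\qquad\tau=\lfloor\sqrt q\,E\rfloor,\qquad N=E\tau.$$

By the choice of $\varepsilon_0$, both $E$ and $\tau$ exceed any absolute constant that we need.

### A.1 Spreading One Function over Many Constraints

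Let $\xi$ be a variable containing a block $y\in\mathbb R^{\bar q}$, with $0\le\bar q\le q/2$. Suppose that:

- $\bar h(\xi)$ equals $y$ minus a function of the other coordinates, $\bar h(0)=0$, and each $\bar h_i$ and its gradient are $\mathcal O(1)$-Lipschitz;
- $H\ge1$, $H(0)=\mathcal O(1)$, $\|\nabla_yH\|\le1$, and $H$ and its gradient are $\mathcal O(\sqrt q)$-Lipschitz.

Add a variable $y'\in\mathbb R^{q-\bar q}$, let $\mathbf e=\mathbf 1/\sqrt{q-\bar q}$, and define

$$f(\xi,y')=\log\big(1+\exp(\mathbf e^\top y')\big),\qquad h(\xi,y')=\big(\bar h(\xi),\ y'-H(\xi)\mathbf e\big),\qquad z_0=(0,H(0)\mathbf e).$$

**Lemma 2.** *This instance belongs to the class of Section 3.1, with $\sigma=1/2$ and absolute $M,L,\Delta$. At an $\varepsilon$-stationary point with $\varepsilon\le1/8$, every $d$ in the kernel of the Jacobian of $\bar h$ satisfies $|\nabla H^\top d|\le8\varepsilon\|d\|$.*

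*Proof.* The entries of $\mathbf e$ are at most $\sqrt{2/q}$, which gives Assumption 1. The columns of $J$ belonging to $(y,y')$ form the matrix $\begin{pmatrix}I&0\\-\mathbf e\nabla_yH^\top&I\end{pmatrix}$. Its inverse has norm at most $2$, which gives Assumption 2. The point $z_0$ is feasible and $f(z_0)=\mathcal O(1)$.

At an $\varepsilon$-stationary point, $\omega\ge1/2$. Hence, for some $\nu$,

$$\|\nabla f+J^\top\nu\|\le2\varepsilon,\qquad\|h\|\le\varepsilon.\tag{3}$$

It follows that $\mathbf e^\top y'\ge H-\varepsilon\ge0$, so the derivative of $f$ along $\mathbf e$ is at least $1/2$. Put $\delta=\nabla H^\top d$. The vector $(d,\delta\mathbf e)$ lies in $\ker J$, so $|\delta|/2\le2\varepsilon(\|d\|+|\delta|)$. Rearranging proves the claim. ∎

### A.2 Proof of Theorem 1

We use the following result of Carmon et al. (2020, Sections 4 and 5). For each $N$, there is a random smooth function $G(x)=G_0(x)+\|x\|^2/10$ on a fixed Euclidean space with these properties:

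- $|G_0|\le12N$, $\|\nabla G_0\|\le23\sqrt N$, $\|\nabla^2G\|=\mathcal O(1)$, and $G(0)$ is deterministic.
- For every randomized algorithm that observes all derivatives of $G$, with probability at least $1/2$, its first $N$ points all satisfy $\|\nabla G\|>1/2$.

Let $\tilde H=\sqrt{13+G/N}$. Then $\tilde H^2\ge1+\|x\|^2/(10N)$, and so $\|\nabla G\|\le24\sqrt N\,\tilde H$. Since $\nabla\tilde H=\nabla G/(2N\tilde H)$, we get $\|\nabla\tilde H\|\le12/\sqrt N$ and $\|\nabla^2\tilde H\|=\mathcal O(1/N)$.

Suppose $\|\nabla G(x)\|>1/2$. If $\|x\|\le230\sqrt N$, then $\tilde H\le73$. Otherwise, $\|\nabla G\|\ge\|x\|/10$ and $\tilde H\le\|x\|/\sqrt N$. In both cases, $\|\nabla\tilde H(x)\|\ge1/(292N)$.

Apply Lemma 2 with $\bar q=0$ and $H(\xi)=\tilde H(\tau\xi)$. Its hypotheses hold because $\tau^2/N\le\sqrt q$. One query to $G$ simulates a call with the full Jacobian. After fewer than $N$ calls, with probability at least $1/2$, the output has $\|\nabla H\|\ge1/(292E)>8\varepsilon$. It is then not $\varepsilon$-stationary. Finally, $N=\Omega(\sqrt q\,\varepsilon^{-2})$. ∎

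### A.3 Proof of Theorem 2

Put $m=\lfloor q/10\rfloor$ and $n=\lfloor(m/(8\tau))^{1/3}\rfloor$. If $n=0$, then $\sqrt q\,\varepsilon=\mathcal O(1)$ and Theorem 1 already gives the claim. Assume $n\ge1$. By Theorem 1, it remains to prove a lower bound of $Nn/5=\Omega(q^{2/3}\varepsilon^{-5/3})$.

**Step A: Construction.**

**Step A.1: One Wire.** A *wire* is a path with nodes $0,\dots,n$. For a vector $r\in\mathbb R^{n+1}$ on its nodes, let $p=(r_0/\sqrt n,\,r_1,\dots,r_{n-1},\,r_n/\sqrt n)$. Define $(B_0r)_i=n(p_i-p_{i-1})$ for the edges $i\in[n]$. Then $\|B_0\|\le2n$.

From now on, let $r=(I+B_0^\top B_0)^{-1}(0,\dots,0,1)^\top$. We claim that

$$\|r\|^2+\|B_0r\|^2=r_n\in[0,1],\qquad r_0\ge1/23.\tag{4}$$

The first statement follows from the definition of $r$. For the second, write the linear system in terms of $p$, multiply its first and last rows by $\sqrt n$, and take partial sums of the rows:

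$$n^2(p_{i+1}-p_i)=np_0+\sum_{l=1}^ip_l\quad(0\le i<n),\qquad np_0+\sum_{l=1}^{n-1}p_l+np_n=\sqrt n.$$

Thus $p$ is positive and increasing, $p_{i+1}\le(1+2/n)p_i$, and $3np_n\ge\sqrt n$. Hence $r_0=\sqrt n\,p_0\ge\exp(-2)/3>1/23$.

**Step A.2: The Constraints.** The variables are:

- a chain $x\in\mathbb R^N$;
- one wire $w_t\in\mathbb R^{n+1}$ for each $t\in[N]$;
- a clock $c\in\mathbb R$;
- a vector $y\in\mathbb R^{5m}$, split into five blocks of size $m$.

*Epoch* $e\in[E]$ consists of the wires with $(e-1)\tau<t\le e\tau$. A superscript $(e)$ denotes restriction to these wires. Let $B$ be block diagonal with $\tau$ copies of $B_0$.

Let $V_e\in\mathbb R^{5m\times\tau n}$ have orthonormal columns, one for each edge of epoch $e$. We require the columns to be supported on block $e\bmod5$ and to have entries of magnitude at most $\sqrt{2/m}$. They are chosen in Step C. Every row of $V_eB$ has norm at most

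$$2n\sqrt{2\tau n/m}\le1.\tag{5}$$

Fix a smooth bump $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[0,2]$ and vanishes outside $[-1,3]$. Fix a smooth, concave, nondecreasing $\varsigma$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Define

$$\pi(w)=\tau\,\varsigma(\|w\|/\tau)\frac{w}{\|w\|},\qquad\Phi(w,c)=\sum_{e=1}^E\kappa(c/\tau-e)\,V_eB\,\pi(w)^{(e)},$$

with $\pi(0)=0$. Call epoch $e$ *awake* if $c/\tau-e\in[-1,3]$. At most five epochs are awake, and they use different blocks of $y$.

**Step A.3: The Objective.** We use four fixed functions.

- $\Gamma$ is smooth, equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and has $0\le\Gamma'\le2$.
- $\chi$ is smooth and nonincreasing. Its derivative is $-1$ on $1\le|\cdot|\le2$ and vanishes outside $1/2\le|\cdot|\le3$.
- $\psi=2+\arctan$, which takes values in $(0,4)$.
- $\mathrm{Hub}(v)$ equals $\|v\|^2/2$ if $\|v\|\le22$, and $22\|v\|-242$ otherwise.

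Let $\Psi_t=\Gamma(|x_t|)$ for $t\in[N]$, with $\Psi_t=1$ for $t\le0$ and $\Psi_t=0$ for $t>N$. Let $\Gamma_t=\Gamma((c-t)/\tau)$. Define

$$\mathcal C(x,c)=\sum_{t\in\mathbb Z}\big[\Psi_t(1-\Gamma_t)+(1-\Psi_t)\Gamma_t\big],$$

$$\begin{aligned}\mathcal H={}&\sum_{t=1}^N\Big(50\chi(x_t)-\Psi_{t+1}\psi(x_t)-\Psi_{t-1}(1-\Psi_t)\big[\psi(w_{t,0})+\Gamma(w_{t,n}/\gamma)\,\psi(x_t)\big]\Big)\\&+\mathrm{Hub}(w)+\mathrm{Hub}(y)+\mathcal C(x,c).\end{aligned}$$

Each of the $N$ summands is a bounded function of at most five coordinates, with bounded derivatives. Each coordinate occurs in at most three of them. The sum $\mathcal C$ is nonnegative and locally finite. Its Hessian in $x$ is diagonal and bounded, and each derivative in $c$ brings a factor $1/\tau$ and leaves at most $\tau+1$ terms. Consequently,

$$\mathcal H\ge-\mathcal O(N),\qquad\mathcal H(0)=\mathcal O(N),\qquad\|\nabla\mathcal H\|=\mathcal O(\sqrt N),\qquad\mathrm{Lip}(\nabla\mathcal H)=\mathcal O(1).$$

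**Step A.4: Rotation and Scaling.** Let $U$ have $N(n+2)$ orthonormal columns in dimension $2N(n+2)$, one for each coordinate of $(x,w)$. For $\xi=(\mathbf x,\tilde c,\tilde y)$, put $(x,w,c,y)=\tau(U^\top\mathbf x,\tilde c,\tilde y)$ and

$$H(\xi)=C_1+\mathcal H/N,\qquad\bar h(\xi)=\big(y-\Phi(w,c)\big)/\tau,$$

where the absolute constant $C_1$ makes $H\ge1$.

The hypotheses of Lemma 2 on $H$ follow from $\tau^2/N\le\sqrt q$ and $\|\nabla_{\tilde y}H\|\le22/E$. Locally, $\bar h_i$ is $\tilde y_i$ minus a single term of the form $\kappa(\tilde c-e)$ times the inner product of a row of $V_eB$ with $\pi(w)^{(e)}/\tau$. As a function of $\xi$, the map $\pi(w)/\tau$ is bounded together with its first two derivatives. The hypotheses on $\bar h$ therefore follow from (5).

By Lemma 2, a nearly feasible $\varepsilon$-stationary point satisfies

$$\|y-\Phi(w,c)\|\le\gamma,\qquad|\nabla\mathcal H^\top d|\le\gamma\|d\|\tag{6}$$

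for every direction $d$ in $(x,w,c,y)$ along which $y-\Phi$ has zero derivative.

**Step B: Condition (6) Forces $x_N\ne0$.** Suppose that (6) holds and $x_N=0$.

**Step B.1: The Chain Has One Frontier.** Since $\Phi$ does not depend on $x$, we have $|\partial_{x_t}\mathcal H|\le\gamma$ for all $t$. The terms other than $50\chi(x_t)$ contribute at most $1+8+17+16+2=44$ to this derivative. Hence no $|x_t|$ lies in $[1,2]$, and every $\Psi_t$ is locally constant with value $0$ or $1$.

If $\Psi_t=0$, then $\psi'(x_t)\ge1/2$, and

$$\partial_{x_t}\mathcal H\le-\tfrac12\big[\Psi_{t+1}+\Psi_{t-1}\Gamma(w_{t,n}/\gamma)\big].\tag{7}$$

So $\Psi_t=0$ implies $\Psi_{t+1}=0$. Since $x_N=0$, there is $j\in[N]$ such that $\Psi_t=1$ exactly when $t<j$. The factor $\Psi_{t-1}(1-\Psi_t)$ is $1$ for $t=j$ and $0$ otherwise.

**Step B.2: The Wires Are Small.** The derivative of $\pi$ along $w$ is $\vartheta\pi(w)$ for some $\vartheta\in[0,1]$. Apply (6) to the direction $(\dot w,\dot y)=(w,\vartheta\Phi)$, whose norm is at most $X:=\|w\|+\vartheta\|\Phi\|$.

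We have $\langle\nabla\mathrm{Hub}(v),v\rangle\ge\|v\|-1$ and $\|\nabla\mathrm{Hub}\|\le22$. The two Huber terms therefore contribute at least $\|w\|-1+\vartheta(\|\Phi\|-3)\ge X-4$. The $j$-th summand contributes at least $-1/2-16$, because $|t\psi'(t)|\le1/2$ and $|t\Gamma'(t)|\le4$.

Thus $X-20.5\le\gamma X$, so $X\le21$. Since $\tau>21$, the map $\pi$ is locally the identity and $\vartheta=1$. Hence $\|w\|\le21$ and $\|y\|<22$, and both Huber terms are locally quadratic.

**Step B.3: The Clock Is on Time.** Apply (6) to $(\dot c,\dot y)=(1,\partial_c\Phi)$. Here $\|\partial_c\Phi\|=\mathcal O(n/\tau)=\mathcal O(1/E)\le\gamma$, so $|\partial_c\mathcal C|\le24\gamma$. On the other hand,

$$\partial_c\mathcal C=\frac1\tau\sum_{t\in\mathbb Z}(1-2\Psi_t)\,\Gamma'\Big(\frac{c-t}\tau\Big).$$

Only indices in $(c-2\tau,c-\tau)$ contribute. Their weights $\Gamma'/\tau$ form a Riemann sum for $\int\Gamma'=1$, so they total at least $1/2$. The signs $1-2\Psi_t$ therefore cannot all agree, which forces $j+\tau<c<j+2\tau$. For the epoch $e$ containing $j$, this gives $c/\tau-e\in(0,2)$, and so $\kappa(c/\tau-e)=1$.

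**Step B.4: The Wire Transmits.** Move $w_j$ along the vector $r$ of (4), and move $y$ along the resulting derivative $\dot y$ of $\Phi$. This direction has norm at most $1$. The columns of the awake matrices $V_e$ are jointly orthonormal, so $\langle\Phi,\dot y\rangle=\langle B_0w_j,B_0r\rangle$. The Huber terms thus contribute at most

$$\langle w_j,(I+B_0^\top B_0)r\rangle+\gamma=w_{j,n}+\gamma.$$

Since $r_n\ge0$ and $\Gamma'\ge0$, the $j$-th summand contributes at most $-\psi'(w_{j,0})r_0$. By (6),

$$w_{j,n}\ge\frac1{23(1+21^2)}-2\gamma>2\gamma.$$

Now (7) gives $\partial_{x_j}\mathcal H\le-1/2$, a contradiction.

**Step C: The Resisting Oracle.** Fix a deterministic algorithm making fewer than $Nn/5$ calls. We choose the columns of $U$ and of the $V_e$ as it runs. A chain coordinate, node or edge is *fixed* once its column has been chosen.

**Step C.1: The Rule.** In each epoch, order the edges wire by wire, from node $0$ to node $n$. The fixed edges form an initial segment of this order. The fixed nodes are their endpoints, together with the first endpoint of the next edge, if there is one. The fixed chain coordinates are $x_1,\dots,x_b$. Initially, $b=0$ and no edge is fixed.

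At a call $(z,d,v)$, we proceed as follows.

1. Require all future columns of $U$ to be orthogonal to the $\mathbf x$-parts of $z$ and $d$.
2. For each awake epoch $e$ with an unfixed edge, require all future columns of $V_e$ to be orthogonal to the part of $v$ that multiplies $\bar h$. Then fix the next edge of that epoch and the corresponding nodes.
3. If all edges of wire $b+1$ are fixed, fix $x_{b+1}$ and increase $b$ by one.

The dimension of $\mathbf x$ leaves room for the columns of $U$. A new column of $V_e$ must satisfy at most $2\tau n\le m/2$ homogeneous linear equations within its block. Take a vertex of the intersection of their solution space with $[-1,1]^m$. At least $m/2$ of its coordinates are $\pm1$, so after normalization its entries have magnitude at most $\sqrt{2/m}$, as required.

**Step C.2: Consistency.** We check that the reply depends only on fixed columns. Call an index *old* if it was fixed before this call, and let $b$ have its value before the call.

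The vectors $x$ and $w$, and the corresponding parts of $d$, are supported on old indices. The derivative of $\pi$ is a linear combination of $I$ and $ww^\top$, so it preserves this property. In an awake epoch, $B$ maps such vectors to vectors supported on the old edges and the edge just fixed. Also, $V_e^\top v$ is supported on old edges, and $B^\top$ maps it to old nodes. In every other epoch, $\kappa=\kappa'=0$. Hence $\bar h$ and both of its Jacobian products are determined.

The value $\mathcal H$ is determined as well. For $t>b$,

$$\partial_{x_t}\mathcal H=-\Psi_{t-1}\Gamma(w_{t,n}/\gamma).$$

This is nonzero only if $t=b+1$ and the last node of wire $b+1$ is old. In that case, rule 3 fixes $x_{b+1}$. The gradient $\nabla_w\mathcal H$ is supported on old nodes and on the first nodes of wires $t\le b+1$. These first nodes are also old, since each begins an epoch or follows a wire whose edges are all fixed. Thus $\nabla H$, and with it the entire reply, is determined.

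**Step C.3: Conclusion.** Each call fixes at most five edges, and $x_N$ is fixed only after all $Nn$ edges are. So $x_N$ is unfixed when the algorithm stops. Complete all the matrices, choosing the remaining columns of $U$ orthogonal also to the $\mathbf x$-part of the output. The resulting instance agrees with every reply, and the output has $x_N=0$. By Step B, it is not a nearly feasible $\varepsilon$-stationary point. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 1

The potential $\|J-\hat J\|_F^2$ starts at no more than $qM^2$. The first update replaces $J-\hat J$ by $(J-\hat J)(I-dd^\top/\|d\|^2)$. This lowers the potential by $\|(J-\hat J)d\|^2/\|d\|^2>\theta^2$. The second update is symmetric. Projection cannot raise the potential, because $J$ lies in the ball. By (1), moving from $z$ to $z'$ raises it by at most $4M\sqrt q\cdot L\sqrt q\,\|z'-z\|$. Summing proves the lemma. ∎

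### B.2 Proof of Theorem 3

**Step A: The Subproblem.** By optimality of $d$, there is $\omega$ in the simplex, supported on the maximizing indices in $\mathsf m(d)$, such that

$$\sum_s\omega_s\lambda_s\nabla f_s+J^\top\mu+2a\hat J^\top\hat Jd+2\ell d=0.\tag{8}$$

Taking the inner product with $d$ gives

$$D=\sum_s\omega_s\big(\phi(z)-\lambda_sf_s(z)\big)+a\|\hat Jd\|^2+\ell\|d\|^2.\tag{9}$$

All three terms are nonnegative.

**Step B: Counting Calls.** The function $v\mapsto u\sqrt{\varepsilon^2/4+\|v\|^2}$ is $u$-Lipschitz and has an $a$-Lipschitz gradient. By (1), $\|h(z+d)-h(z)-Jd\|\le L\sqrt q\,\|d\|^2/2$. Therefore

$$P(z+d)-P(z)\le\max_s\lambda_s(f_s+\nabla f_s^\top d)-\phi(z)+\langle\mu,Jd\rangle+\frac a2\|Jd\|^2+\frac\ell2\|d\|^2.$$

If the test passes, then $\frac a2\|Jd\|^2\le a\|\hat Jd\|^2+\frac\ell2\|d\|^2$, and so $P(z+d)\le P(z)-D$.

Since $P(z_0)-\inf P\le\Delta$, there are at most $64\ell\Delta/\varepsilon^2$ moves. By (9), each move has length at most $\sqrt{D/\ell}\le8D/\varepsilon$. The total length is thus at most $8\Delta/\varepsilon$. As $\theta^2\ge\sqrt q\,L\varepsilon/4$, Lemma 1 bounds the number of failed tests by

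$$4\sqrt q\,M^2/(L\varepsilon)+128\sqrt q\,M\Delta/\varepsilon^2.$$

Each visited point costs three further calls, which proves (2).

**Step C: The KKT System.** At termination, take $\rho=\phi(z)$ and $\nu=\mu+2a\hat Jd$. By (8), (9) and the passed test,

$$\Big\|\sum_s\omega_s\lambda_s\nabla f_s+J^\top\nu\Big\|\le2\ell\|d\|+2a\theta\|\hat Jd\|\le(2+\sqrt2)\sqrt{\ell D}\le\varepsilon/2.$$

Assumption 2 now gives $\|\nu\|\le(M+1/2)/\sigma$. Also, $2a\|\hat Jd\|\le2\sqrt{aD}\le1/2$, because $\ell\ge u$. Hence $\|\mu\|\le2M/\sigma=u/2$, which means $\|h(z)\|^2\le\varepsilon^2/12$.

Finally, (9) gives

$$\sum_s\min\{\omega_s,\rho-\lambda_sf_s\}^2\le\sum_s\omega_s(\rho-\lambda_sf_s)\le D\le\varepsilon^2/64.$$

Adding the three bounds yields $\|\mathcal K\|\le\varepsilon$. ∎

### B.3 Proof of Theorem 4

Set $\theta=\max\{1,(\sqrt q\,\varepsilon)^{1/3}\}$ and keep a single estimate $\hat J$ for the whole run.

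**Step A: A Linear Solver.** Fix $z$, a vector $b\in\mathbb R^q$ and $\delta\in(0,1/2)$. We compute $v$ with $\|JJ^\top v-b\|\le\delta\|b\|$, using $\mathcal O(\theta\log^2(q/\delta))$ calls apart from failed tests.

Let

$$\mathcal A=\begin{pmatrix}\sigma I&J^\top\\-J&\sigma I\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}0\\b\end{pmatrix},\qquad p^*=\mathcal A^{-1}\mathbf b,$$

and define $\hat{\mathcal A}$ in the same way from $\hat J$. Starting from $p=0$, we take hybrid extragradient steps (Solodov and Svaiter, 1999):

$$\tilde p=p-(2\theta I+\hat{\mathcal A})^{-1}(\mathcal Ap-\mathbf b),\qquad p^+=p-\frac1{2\theta}(\mathcal A\tilde p-\mathbf b).$$

Before accepting $\tilde p$, we run Test on the two blocks of $\tilde p-p$, and recompute $\tilde p$ after each failure. Since $p^+-\tilde p=(\hat{\mathcal A}-\mathcal A)(\tilde p-p)/(2\theta)$, a passed test gives $\|p^+-\tilde p\|\le\|p-\tilde p\|/2$. Therefore

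$$\begin{aligned}\|p^+-p^*\|^2&=\|p-p^*\|^2-\frac\sigma\theta\|\tilde p-p^*\|^2+\|p^+-\tilde p\|^2-\|p-\tilde p\|^2\\&\le\Big(1-\frac{3\sigma}{8\theta}\Big)\|p-p^*\|^2.\end{aligned}$$

We have $\|p^*\|\le\|b\|/\sigma$, and the second block of $\sigma p^*$ is $Rb$, where $R=\sigma^2(JJ^\top+\sigma^2I)^{-1}$. So we can apply $R$ with error at most $\delta'\|b\|$ in $\mathcal O(\theta\log(1/\delta'))$ calls.

By Assumption 2, $\|R\|\le1/2$ and $(JJ^\top)^{-1}=\sigma^{-2}\sum_{i\ge1}R^i$. For $\delta'\le1/4$, repeated application computes $R^ib$ with error at most $i(3/4)^{i-1}\delta'\|b\|$. These errors sum to at most $16\delta'\|b\|$. Take $\delta'=\delta\sigma^2/(17qM^2)$ and truncate the series after $\lceil\log_2(1/\delta')\rceil$ terms. Since $\|JJ^\top\|\le qM^2$, the claim follows.

**Step B: The Outer Iteration.** In this proof, set

$$\ell=20\sqrt q\,LM/\sigma,\qquad D_0=\varepsilon^2/(16\ell),\qquad\eta=\min\{\zeta,\ \sigma D_0/(12M)\}.$$

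We maintain $\|h(z)\|\le\eta$ and write $J=J(z)$.

**Step B.1: Tangent Step.** For each $s$, use Step A to find $\nu_s$ such that $g_s=\nabla f_s+J^\top\nu_s$ satisfies $\|Jg_s\|\le\eta$. The component of $g_s$ in $\ker J$ has norm at most $M$, and its orthogonal component has norm at most $\eta/\sigma$. Hence $\|g_s\|\le2M$ and $\|\nu_s\|\le3M/\sigma$.

Let $d$ minimize $\max_s\lambda_s(f_s+g_s^\top d)+\ell\|d\|^2$, and let $D$ be the decrease of this model from $d=0$. As in (8) and (9), some $\omega$ in the simplex satisfies

$$2\ell d=-\sum_s\omega_s\lambda_sg_s,\qquad D=\sum_s\omega_s(\phi-\lambda_sf_s)+\ell\|d\|^2.$$

If $D\le D_0$, return $z$. With $\rho=\phi(z)$ and $\nu=\sum_s\omega_s\lambda_s\nu_s$, we have $\|\mathcal K\|^2\le4\ell D_0+\eta^2+D_0\le\varepsilon^2$.

**Step B.2: Restoring Feasibility.** Otherwise, note that $\|d\|\le M/\ell$ and $\|Jd\|\le\eta/(2\ell)$. The point $z^0=z+d$ satisfies $\|h(z^0)\|\le2\eta+L\sqrt q\,\|d\|^2/2$. Iterate $z^{i+1}=z^i-J^\top v^i$, where Step A supplies $v^i$ with

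$$\|JJ^\top v^i-h(z^i)\|\le\tfrac14\|h(z^i)\|.$$

Each correction has length at most $5\|h(z^i)\|/(4\sigma)$. Within distance $4M/\ell$ of $z$, the Jacobian differs from $J$ by at most $\sigma/5$, so each correction at least halves $\|h\|$. The corrections then have total length at most

$$\frac5{2\sigma}\|h(z^0)\|\le\frac{5\eta}\sigma+\frac\ell{16M}\|d\|^2\le\frac{2M}\ell.\tag{10}$$

By induction, the iterates stay in that ball. After $\mathcal O(\log(1/\eta))$ corrections, we reach a point $z^+$ with $\|h(z^+)\|\le\eta$, which becomes the next iterate.

Smoothness, (10) and $|\nu_s^\top Jd|\le\eta$ give

$$\phi(z^+)\le\phi(z)-D+6M\eta/\sigma\le\phi(z)-D/2.$$

Moreover, $\|d\|\le4D/\varepsilon$ and the middle expression in (10) is at most $2D$. Hence $\|z^+-z\|\le6D/\varepsilon$.

**Step C: Combination.** There are $\mathcal O(\sqrt q\,\varepsilon^{-2})$ outer iterations, each with $S+\mathcal O(\log(1/\eta))$ linear solves. All tests take place at the outer iterates, whose path has length at most $12\Delta/\varepsilon$. By Lemma 1, the total number of calls is

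$$\mathcal O\Big(\frac{S\sqrt q\,\theta}{\varepsilon^2}\log^3\frac{2q}{\varepsilon\zeta}+\frac q{\varepsilon\theta^2}\Big).$$

Substituting $\theta$ proves the first bound. With full Jacobians, the linear solves need no calls, which proves the second. ∎
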